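# From Bayes' capacity to differential privacy: a sample-optimal, expected polynomial-time conversion for mechanisms with computable likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes' capacity measures protection against reconstruction of training data, and it does not rank mechanisms in the same order as differential privacy (DP). We show that the first kind of protection can nevertheless be converted efficiently into the second. Let $M$ be any mechanism on $N$ records that we can run and whose likelihood we can evaluate, such as a deterministic program or gradient descent with Gaussian or von Mises–Fisher noise and visible batches. Our wrapper runs $M$ on a random subsample of $n$ records, and then either releases the output unchanged or withholds it. It is $(\epsilon,\delta)$-DP for every such $M$ and uses $O(nN\log(2/\delta))$ likelihood evaluations in expectation. The probability of withholding is at most 17 times the expected number of records caught, on the dataset at hand, by one explicit reconstruction attack. In particular, if $M$ has per-record Bayes' capacity $C$, then $O(CN\log(2/\delta)/\epsilon)$ records suffice for $\epsilon\le1$ and any fixed withholding probability. For sufficiently small $\delta$ this is optimal in the worst case, up to a constant, even among computationally unbounded algorithms.

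**Index Terms.** Bayes' capacity, differential privacy, reconstruction attacks, privacy wrappers, branching random walks

## I. Introduction

There are two common ways to argue that a machine learning algorithm protects its training data. One is to prove *differential privacy* (DP) [2], which constrains the algorithm on every pair of adjacent datasets. The other is to show that a *reconstruction attack* fails, either by running the attack or by bounding a leakage measure.

Biswas et al. [1] compared these approaches for gradient descent with Gaussian and von Mises–Fisher (VMF) noise. They identified *Bayes' capacity* as the measure that matches reconstruction, and found that it and the $\epsilon$ of DP can disagree about which mechanism is safer. The disagreement can be extreme. A non-constant deterministic program with two possible outputs has capacity 2, yet it has no DP guarantee with $\delta<1$.

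This leaves a basic question: *if a mechanism resists reconstruction, can we efficiently make it differentially private while keeping its outputs, and how much data does that cost?*

The usual tools do not answer it. The output space may have no geometry, so we cannot add noise or average several runs. Subsampling $N$ of $n$ records generally leaves $\delta$ of order $N/n$. Moreover, the failure of an attack is an average-case fact about one dataset, whereas DP controls events of probability $\delta$ on all datasets. Even deciding whether a given program is DP is computationally hard [22].

We answer the question for mechanisms whose likelihood can be evaluated. After drawing an output $y$, our wrapper explores other training sets that could have produced $y$. It uses a branching random walk that changes one record at a time and tends to die where a record has few substitutes. It releases $y$ if three independent explorations survive. The number three matters: the sum of the *cubes* of the survival probabilities is the value of a variational problem, and we can control exactly how one record affects that value.

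**Key contributions:**

1. We give a wrapper that is $(\epsilon,\delta)$-DP and runs in expected polynomial time for every mechanism with likelihood access. It needs no sensitivity bound and no structure on the outputs. It rarely withholds the output unless an explicit, efficient attack succeeds on the given dataset (Theorem 1).

2. We determine the worst-case data cost of passing from Bayes' capacity to DP. For per-record capacity $C\ge2$, $\epsilon\le1$ and small $\delta$, it is a factor $\Theta(C\log(1/\delta)/\epsilon)$. The wrapper attains it, and no algorithm does better (Corollary 1 and Theorem 2).

3. We show that the wrapper efficiently enforces an unverified DP claim. It also reduces $\delta$ from a small multiple of $1/N$ to any target, at a logarithmic cost in data (Corollary 2). Sampling access alone does not suffice for our conversion (Proposition 2).

## II. Related Work

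*Measures of reconstruction risk.* Bayes' capacity comes from quantitative information flow [3], and its logarithm is known as maximal leakage [4]. We apply it to one record with the others fixed, as in the entrywise leakage of [5]. Our attacker is the informed adversary of Balle et al. [6], equipped with a finite candidate set as in [7]. Ranking the true record among candidates also underlies the exposure test of [8]. Reference [6] derives DP from reconstruction bounds that hold for all priors in a two-point family. A constant bound on the capacity, or the failure of an attack on one dataset, does not supply such bounds. A reduction between membership inference and reconstruction attacks is studied in [21].

*Converting between stability notions.* Bun et al. [9] connect DP, replicability and perfect generalisation for general statistical tasks. For finite output spaces they deduce that $\delta$ can be amplified with a near-quadratic increase in sample size. Their route uses correlated sampling, which is not efficient in general. Given likelihood access, our conversion is both efficient and linear in the sample size.

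*Privacy wrappers.* Sample-and-aggregate [10] and later wrappers [11]–[14] privately evaluate untrusted real-valued or vector-valued functions. References [12], [13] prove large query lower bounds when almost all of the data must be used, and [15] obtains polynomial time for monotone statistics. These methods return a numerically close answer. Ours returns the mechanism's own sample, in an arbitrary output space, and uses only a fraction of the data to produce it.

The closest algorithmic precursor is the plausible deniability test of Bindschaedler et al. [16]. It releases a synthetic record, generated from a *single* seed, when enough other seeds give it a similar likelihood. Our wrapper is a test of this kind when $N=1$. The difficulty for general $N$ is that there are exponentially many overlapping training sets.

*Techniques.* Noisy thresholds and levels appear in [11], [12], [17]. We pass to level sets of the likelihood as in slice sampling [18]. The link between branching processes and logistic equations is classical [19], as is the spectral and variational analysis of those equations [20]. We prove the finite versions that we need. To our knowledge, their use as a privacy test is new.

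## III. The Privacy Model

Records belong to a set $\mathcal Z$. Two datasets of equal length are *adjacent* if they differ in at most one position.

**Definition 1** (Differential privacy [2]). An algorithm $A$ is $(\epsilon,\delta)$-DP if, for all adjacent $D,D'$ and all events $E$,
$$\Pr[A(D)\in E]\le e^\epsilon\Pr[A(D')\in E]+\delta .$$

*1) Notation.* We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The symbol $\bot$ denotes a withheld output and lies outside the output space $\mathcal Y$. Functions and inequalities apply to vectors coordinatewise, and $\mathbf 1$ is the all-ones vector. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

*2) Access to a mechanism.* A mechanism $M$ maps $x\in\mathcal Z^N$ to a distribution on $\mathcal Y$, with density $p(y\mid x)$ relative to a fixed $\sigma$-finite measure $\nu$.

**Definition 2** (Likelihood access). We have likelihood access to $M$ if we can sample from $M(x)$ and evaluate $p(y\mid x)$ for any $x$ and $y$.

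We count these operations, real comparisons and elementary random draws as exact and of unit cost. Only the final output of an algorithm is observed, and not its running time.

*3) Deterministic programs.* Here $p(y\mid x)$ is 1 if $M(x)=y$ and 0 otherwise, so running the program provides likelihood access. The same holds for a randomised program if its uniformly random seed is made part of the output.

*4) Gaussian and VMF gradient descent.* Consider the algorithms of [1], with the initial weights and batch positions either fixed or included in the output. The density of the sequence of noisy gradients is a product of Gaussian or VMF densities, which one replay of training evaluates. This remains true if the gradients come from an arbitrary deterministic routine, with or without clipping, provided that the curator adds the noise.

## IV. Privacy Against Reconstruction Attacks

### A. Overview of the attack

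A curator holds a pool $D\in\mathcal Z^n$, with $n\ge N$, and trains on $N$ of its records. The attacker knows the pool, sees the output, and is told all but one of the chosen indices. They try each remaining index in the missing position and rank the candidates by likelihood.

### B. Model for the reconstruction attack

Let $\Omega$ be the set of ordered $N$-tuples of distinct indices from $[n]$. For $S\in\Omega$, let $D_S$ be the corresponding training set.

A *line* is specified by a position $j\in[N]$ and by the indices in all other positions. It consists of the $m=n-N+1$ tuples that agree with this specification. Each tuple lies on $N$ lines, so there are $N|\Omega|/m$ lines. The attacker knows a line through the true tuple.

**Definition 3** (Reconstruction count). Draw $S$ uniformly from $\Omega$ and $y\sim M(D_S)$. On each of the $N$ lines through $S$, list the $B$ tuples $S'$ with the largest values of $p(y\mid D_{S'})$. Break ties by a fixed rule, and list the whole line if $B\ge m$. We denote by $R_B(M,D)$ the expected number of these $N$ lists that contain $S$.

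Each list takes $m$ likelihood evaluations to compute. For $B=1$ this is the optimal one-try attack under a uniform prior, the attack model of [1], applied to a single record.

### C. Bayes' capacity

Let $x^{j\to z}$ denote $x$ with its $j$-th record replaced by $z$.

**Definition 4** (Per-record Bayes' capacity).
$$\mathcal C(M)=\sup_{x,\ j}\ \sup_{\text{finite }Z\subseteq\mathcal Z}\ \int\max_{z\in Z}p(y\mid x^{j\to z})\,d\nu(y).$$

The capacity in [1] lets the whole batch vary, so it is at least $\mathcal C(M)$. Our upper bounds therefore also hold with that capacity. For a deterministic program, $\mathcal C(M)$ is the largest number of outputs obtainable by varying one record.

**Lemma 1.** *For all $M$ and $D$,*
$$R_B(M,D)\le B\,R_1(M,D)\le \frac{BN\,\mathcal C(M)}{m}.$$
*If $M$ is $(\epsilon_0,\delta_0)$-DP, then also $R_B(M,D)\le BNe^{\epsilon_0}/m+N\delta_0$.*

The proof is in Appendix A.

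## V. Converting to Differential Privacy

### A. The wrapper

Given $\epsilon>0$ and $\delta\in(0,1)$, set
$$K=\Big\lceil\frac{\ln(4/\delta)}{\epsilon}\Big\rceil,\qquad B=6K+1,\qquad r=\frac B{B-1},\qquad T=1+\Big\lceil13K\ln\frac{24}\delta\Big\rceil .$$
For $a\in\{-K,\dots,K\}$, define the *branching rate* $b_a=\tfrac12r^{3(a-K)}$. Since $r^{6K}\le e$,
$$\frac1{2e}\le b_a\le\frac12,\qquad\text{and}\qquad b_{a+1}=r^3b_a\ \text{ for }a<K. \tag{1}$$

**Algorithm 1.** The wrapper $W$, on input $D\in\mathcal Z^n$.

1. Draw $a\in\{-K,\dots,K\}$ with probability $\pi_a\propto e^{-\epsilon|a|}$, and put $b=b_a$.
2. Draw $S$ uniformly from $\Omega$, and draw $y\sim M(D_S)$.
3. Draw $h$ uniformly from $(0,p(y\mid D_S))$. Let $H=\{S'\in\Omega:p(y\mid D_{S'})>h\}$.
4. Run $\mathrm{Survive}(S,T)$ three times independently.
5. Output $y$ if all three runs return true, and $\bot$ otherwise.

$\mathrm{Survive}(S,t)$:

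1. If $t=0$, return true.
2. Let $S'=\mathrm{Walk}(S)$. If the walk dies, return false.
3. Call $\mathrm{Survive}(S',t-1)$. If it returns true, return true.
4. Otherwise return the result of a fresh call to $\mathrm{Survive}(S',t-1)$.

$\mathrm{Walk}(S)$ repeats the following:

1. With probability $b/(b+N)$, return $S$.
2. Otherwise take a *step*. Choose one of the $N$ lines through $S$ uniformly. Draw uniformly from its $m$ tuples and $B$ dummy symbols, repeating until the draw is a tuple in $H$ or a dummy.
3. If the draw is a dummy, die. Otherwise replace $S$ by the tuple drawn.

The set $H$ is never enumerated. Testing membership in it takes one likelihood evaluation.

**Theorem 1.** *For every mechanism $M$ with likelihood access and every $n\ge N$:*

*(i) $W$ is $(\epsilon,\delta)$-DP.*

*(ii) On every pool $D$, it outputs either the sample $y\sim M(D_S)$ or $\bot$, and*
$$\Pr[W(D)=\bot]\le17\,R_B(M,D).$$

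*(iii) On every pool $D$, it samples from $M$ once. In expectation it makes at most $55\,nN\ln(24/\delta)$ likelihood evaluations and takes at most $24NT$ steps.*

Parts (i) and (iii) assume nothing about the leakage of $M$. Part (ii) gives a dichotomy for each dataset. Either $W$ reproduces the distribution of $M(D_S)$ to within total variation distance $\beta$, or the attack of Definition 3 catches more than $\beta/17$ records on average. The second threshold does not shrink as the pool grows, whereas blind guessing catches at most $BN/m$ records on average.

### B. Properties of the survival probability

Fix any $H\subseteq\Omega$ and $b>0$, and put $d_\ell=|\ell\cap H|$ for each line $\ell$. One step of the walk has the symmetric substochastic matrix
$$P(S,S')=\frac1N\sum_{\ell\ni S,S'}\frac1{d_\ell+B},\qquad S,S'\in H.$$
Let $L_H=N(I-P)$. Expanding the quadratic form gives
$$\langle u,L_Hu\rangle=\sum_\ell\Big[\sum_{S\in\ell\cap H}u(S)^2-\frac{\big(\sum_{S\in\ell\cap H}u(S)\big)^2}{d_\ell+B}\Big]=\sum_\ell\min_{c\in\mathbb R}\Big[\sum_{S\in\ell\cap H}(u(S)-c)^2+Bc^2\Big]. \tag{2}$$
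In particular $L_H\succeq0$. A complete call to $\mathrm{Walk}$ has transition matrix
$$Q=\frac b{b+N}\sum_{k\ge0}\Big(\frac N{b+N}\Big)^kP^k=(I+L_H/b)^{-1}. \tag{3}$$
Thus $Q$ is substochastic and positive definite, and $Q\preceq I$.

Let $s_t(S)$ be the probability that $\mathrm{Survive}(S,t)$ returns true. With $g(x)=2x-x^2$,
$$s_0=\mathbf 1,\qquad s_{t+1}=Q\,g(s_t).$$
Since $g$ is increasing on $[0,1]$ and $s_1\le s_0$, the sequence decreases to a limit $s$. Define
$$F_T(H,b)=\sum_{S\in H}s_T(S)^3,\qquad F(H,b)=\sum_{S\in H}s(S)^3 .$$
Both are zero if $H$ is empty, and $F\le F_T$ always. All three parts of Theorem 1 rest on the next lemma.

**Lemma 2** (Spectral inequality). *We have $L_Hs=b\,s(1-s)$ and*
$$L_H\succeq b\,\mathrm{diag}(1-s).$$
*With $\Lambda=\mathrm{diag}(2-s)$, the inequality is equivalent to $\Lambda^{1/2}Q\Lambda^{1/2}\preceq I$.*

**Lemma 3** (Variational formula). *$F(H,b)=\max_{u\ge0}J_{H,b}(u)$, where*
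$$J_{H,b}(u)=\sum_{S\in H}\big(3u(S)^2-2u(S)^3\big)-\frac3b\langle u,L_Hu\rangle .$$

Removing one record may remove most of $H$. Nevertheless, a small change in the branching rate compensates for it.

**Lemma 4** (Effect of one record). *Let $H_0$ consist of the tuples in $H$ that avoid a given index $i$. For $b\le1/2$,*
$$F(H_0,b)\le F(H,rb)\qquad\text{and}\qquad F(H,b)\le F(H_0,rb).$$

**Lemma 5** (Finite depth). *$F_T(H,b)\le F(H,rb)+\frac\delta4|H|$.*

The recursion tree can have exponentially many nodes, but from a random start only linearly many are visited on average.

**Lemma 6** (Cost). *If $S$ is uniform on a non-empty $H$, then $\mathrm{Survive}(S,T)$ makes at most $\sqrt2\,T$ calls to $\mathrm{Walk}$ in expectation.*

These lemmas and Theorem 1 are proved in Appendix B.

## VI. Comparing Bayes' Capacity with Differential Privacy

Proofs for this section are in Appendix C.

### A. The cost in data

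**Corollary 1.** *Suppose we have likelihood access to $M$ and $\mathcal C(M)\le C$. If $\beta\in(0,1)$ and $n\ge N+17BNC/\beta$, then $W$ withholds its output with probability at most $\beta$ on every pool.*

A *statistical task* specifies a family of distributions on records and a set of valid outputs for each. An algorithm receives independent records from an unknown member of the family, and its success probability is the worst case over the family.

If $D$ consists of independent records from one distribution, so does $D_S$. Hence any task that $M$ solves is solved privately with $O(CN\log(2/\delta)/(\epsilon\beta))$ records when $\epsilon\le1$, at a loss of $\beta$ in success probability. The full product of $C$, $N$ and $\log(1/\delta)/\epsilon$ is necessary.

**Theorem 2** (Optimality). *For all integers $N,C\ge2$ there are a statistical task and a deterministic, polynomial-time $M$ such that:*

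*(i) $\mathcal C(M)\le C$, and $M$ succeeds with probability at least $0.99$ from $N$ records.*

*(ii) For $0<\epsilon\le1$ and $0<\delta\le(\epsilon/(2C^2))^2$, every $(\epsilon,\delta)$-DP algorithm that succeeds with probability at least $1/2$ needs*
$$n\ge\frac{CN\ln(1/\delta)}{128\,\epsilon}$$
*records.*

### B. Mechanisms that claim differential privacy

**Corollary 2.** *Suppose we have likelihood access to $M$, and $n\ge N+17BNe^{\epsilon_0}/\beta$. If $M$ is $(\epsilon_0,\delta_0)$-DP, then $W$ withholds its output with probability at most $\beta+17N\delta_0$.*

If the claim about $M$ is false, $W$ is still $(\epsilon,\delta)$-DP. If it is true, with $\delta_0$ a small multiple of $1/N$, we obtain any smaller $\delta$ at a logarithmic cost in data. In both corollaries, the hypothesis on $M$ is used only for training sets drawn from $D$.

There is also a conversion in the opposite direction, by the standard truncation of likelihood ratios (compare [23]).

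**Proposition 1.** *Every $(\epsilon,\delta)$-DP mechanism on $N$ records can be given per-record Bayes' capacity at most $e^\epsilon+N\delta$ by withholding its output with probability at most $N\delta$. This takes $N+1$ likelihood evaluations.*

So when $N\delta$ is small, per-record capacity much above $e^\epsilon$ is caused by rare outputs.

### C. The need for likelihoods

**Proposition 2.** *Let $N=1$, and fix $n$, $q$, $\epsilon$ and $\delta<1/(2n)$. There are finite sets $\mathcal Z,\mathcal Y$ for which no algorithm with only sampling access to $M$ has all of these properties:*

*(i) it is $(\epsilon,\delta)$-DP for every $M$;*

*(ii) it makes at most $q$ queries in expectation, for every $M$ and $D$;*

*(iii) whenever $\mathcal C(M)\le2$, its output on every $D$ is within total variation distance $1/2$ of $M(D_S)$, with $S$ uniform.*

## VII. Conclusions

For mechanisms with computable likelihoods, resistance to one efficient reconstruction attack can be converted into worst-case differential privacy in expected polynomial time. This gives Bayes' capacity a second operational meaning. Up to a factor of order $\log(1/\delta)/\epsilon$, it is the worst-case factor by which the data must grow to obtain DP, for $\epsilon\le1$ and small $\delta$.

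The result is theoretical. The constants are large, each likelihood evaluation may require a replay of training, and a bound linear in $C$ is useful only for moderate capacity. For noisy gradients in high dimension, the dataset-specific quantity $R_B$ is the more relevant one. Extending the conversion to approximate likelihoods, such as those arising from hidden minibatches, remains open.

## Appendix A. Proofs omitted from Section IV

### Proof of Lemma 1

Let $\sigma_{B,\ell}(y)$ be the sum of the $B$ largest values of $p(y\mid D_S)$ on the line $\ell$, or of all values if $B\ge m$. By Definition 3,
$$R_B(M,D)=\frac1{|\Omega|}\sum_\ell\int\sigma_{B,\ell}\,d\nu. \tag{4}$$
We have $\sigma_{B,\ell}\le B\sigma_{1,\ell}$ and $\int\sigma_{1,\ell}\,d\nu\le\mathcal C(M)$. As there are $N|\Omega|/m$ lines, the first claim follows.

For the second, fix $S^\circ\in\ell$ and put
$$e_S(y)=\big(p(y\mid D_S)-e^{\epsilon_0}p(y\mid D_{S^\circ})\big)_+ .$$
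Training sets on one line are adjacent, so $\int e_S\,d\nu\le\delta_0$ for $S\in\ell$. Also
$$\sigma_{B,\ell}(y)\le Be^{\epsilon_0}p(y\mid D_{S^\circ})+\sum_{S\in\ell}e_S(y).$$
Hence $\int\sigma_{B,\ell}\,d\nu\le Be^{\epsilon_0}+m\delta_0$, and (4) gives the claim. ∎

## Appendix B. Proofs omitted from Section V

### A. Proof of Lemma 2

Passing to the limit gives $s=Qg(s)=Q\Lambda s$. By (3), this says $L_Hs=b\,s(1-s)$.

We next show that $Q\Lambda$ has spectral radius at most 1. Split $H$ into the connected components of the graph of $P$. By (3), $Q$ is block diagonal, with strictly positive entries in each block. Since $s=Qg(s)$, on each component $s$ is either strictly positive or identically zero.

In the first case, $s$ is a positive eigenvector of that block of $Q\Lambda$, with eigenvalue 1. By the Perron–Frobenius theorem, the block has spectral radius 1.

In the second case, the block equals $2Q$. Suppose its Perron eigenvalue is $\rho>1$, with eigenvector $0<v\le\mathbf 1$. For small $\theta>0$,
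$$Qg(\theta v)\ge(1-\theta/2)\,2Q(\theta v)=(1-\theta/2)\rho\,\theta v\ge\theta v .$$
By monotonicity and induction, $s_t\ge\theta v$ on the component for all $t$. This contradicts $s=0$.

The symmetric matrix $\Lambda^{1/2}Q\Lambda^{1/2}$ is similar to $Q\Lambda$, so it is $\preceq I$. Equivalently, $\Lambda\preceq Q^{-1}=I+L_H/b$, which is the stated inequality. ∎

### B. Proof of Lemma 3

For $u\ge0$, Lemma 2 gives
$$J_{H,b}(u)\le\sum_{H}\big(3u^2-2u^3-3(1-s)u^2\big)=\sum_H(3su^2-2u^3)\le\sum_Hs^3 .$$
The last step uses $s^3-3su^2+2u^3=(s-u)^2(s+2u)\ge0$. Equality holds at $u=s$, because $\langle s,L_Hs\rangle=b\sum_Hs^2(1-s)$. ∎

### C. Proof of Lemma 4

Call a line *outer* if none of its $N-1$ fixed indices is $i$. We use three facts:

- Only outer lines meet $H_0$.
- An outer line contains at most one tuple of $H\setminus H_0$.
- Each tuple of $H\setminus H_0$ lies on exactly one outer line, the one that varies the position of $i$.

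*First inequality.* Take $u\ge0$ on $H_0$ and extend it by zero to $\bar u$ on $H$. In (2) for $H$, use on each outer line the value $c$ that is optimal for $H_0$, and use $c=0$ on the other lines. Each outer line gains at most one term $c^2$, so
$$\langle\bar u,L_H\bar u\rangle\le(1+1/B)\langle u,L_{H_0}u\rangle\le r\langle u,L_{H_0}u\rangle .$$
Thus $J_{H,rb}(\bar u)\ge J_{H_0,b}(u)$, and Lemma 3 applies.

*Second inequality.* Take $u\ge0$ on $H$, let $u_0$ be its restriction to $H_0$, and let $c_\ell$ be the minimisers in (2) for $H$. If $S\in H\setminus H_0$ has outer line $\ell$, then $b\le1/2$ gives
$$3u(S)^2-2u(S)^3\le\frac3b\cdot\frac{u(S)^2}2\le\frac3b\big[(u(S)-c_\ell)^2+c_\ell^2\big].$$
Substitute these bounds into $J_{H,b}(u)$ and discard the lines that are not outer. Each outer line is used at most once, so
$$J_{H,b}(u)\le\sum_{H_0}(3u^2-2u^3)-\frac3b\sum_{\ell\text{ outer}}\Big[\sum_{S\in\ell\cap H_0}(u(S)-c_\ell)^2+(B-1)c_\ell^2\Big].$$
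By (2), the sum over outer lines is at least $\frac{B-1}B\langle u_0,L_{H_0}u_0\rangle$. Hence $J_{H,b}(u)\le J_{H_0,rb}(u_0)$, and Lemma 3 applies again. ∎

### D. Proof of Lemma 5

Let $Q$ and $s_t$ refer to rate $b$, and let $s'$ be the limiting survival probability at rate $rb$. By Lemma 2,
$$Q^{-1}s'=s'+rs'(1-s')\ge g(s').$$
Since $Q$ has non-negative entries, $s'\ge Qg(s')$.

Put $w_t=(s_t-s')_+$ and $\Gamma=\mathrm{diag}(2(1-s'))$. Concavity of $g$ gives $g(s_t)-g(s')\le\Gamma w_t$. Therefore $w_{t+1}\le Q\Gamma w_t$, and so $w_T\le(Q\Gamma)^T\mathbf 1$, where $T$ is an exponent.

Lemma 2 at rate $rb$ also gives
$$Q^{-1}=I+L_H/b\succeq I+r\,\mathrm{diag}(1-s')\succeq\frac{1+r}2\,\Gamma .$$
Thus $Q^{1/2}\Gamma Q^{1/2}$ has operator norm at most
$$\frac2{1+r}=\Big(1+\frac1{12K}\Big)^{-1}\le e^{-1/(13K)}.$$
Write $(Q\Gamma)^T=Q^{1/2}(Q^{1/2}\Gamma Q^{1/2})^{T-1}Q^{1/2}\Gamma$. As $\|Q\|\le1$ and $\|\Gamma\|\le2$,
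$$\langle\mathbf 1,w_T\rangle\le2e^{-(T-1)/(13K)}|H|\le\frac\delta{12}|H| .$$
Finally, $s_T^3\le(s')^3+3w_T$. Summing over $H$ proves the lemma. ∎

### E. Proof of Lemma 6

Let $\tau_t(S)$ be the expected number of calls to $\mathrm{Walk}$ in $\mathrm{Survive}(S,t)$. The second recursive call happens only if the first fails, and it uses fresh randomness. Hence $\tau_0=0$ and
$$\tau_{t+1}=\mathbf 1+Q\big((2-s_t)\tau_t\big)\le\mathbf 1+Q\Lambda\tau_t ,$$
where we used $s_t\ge s$. It follows that $\tau_T\le\sum_{t<T}(Q\Lambda)^t\mathbf 1$. By Lemma 2 and $I\preceq\Lambda\preceq2I$,
$$\langle\mathbf 1,(Q\Lambda)^t\mathbf 1\rangle=\big\langle\Lambda^{-1/2}\mathbf 1,(\Lambda^{1/2}Q\Lambda^{1/2})^t\Lambda^{1/2}\mathbf 1\big\rangle\le\sqrt2\,|H| .$$
Sum over $t$ and divide by $|H|$. ∎

### F. Proof of Theorem 1

Write $H_D(y,h)$ for the set in line 3 of Algorithm 1. The triple $(S,y,h)$ is independent of $a$. Relative to the product of counting measure, $\nu$ and Lebesgue measure on $(0,\infty)$, its density is $1/|\Omega|$ when $S\in H_D(y,h)$ and zero otherwise. Consequently, given $(y,h)$, the tuple $S$ is uniform on $H_D(y,h)$, and
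$$\frac1{|\Omega|}\iint|H_D(y,h)|\,dh\,d\nu(y)=1. \tag{5}$$
Let $\mu_{D,a}$ be the output distribution given $a$, and let $\mu_D=\sum_a\pi_a\mu_{D,a}$. For measurable $E\subseteq\mathcal Y$,
$$\mu_{D,a}(E)=\frac1{|\Omega|}\int_E\int_0^\infty F_T\big(H_D(y,h),b_a\big)\,dh\,d\nu(y). \tag{6}$$

*(i) Privacy.* Let $D,D'$ differ only at index $i$. For fixed $(y,h)$, the sets $H=H_D(y,h)$ and $H'=H_{D'}(y,h)$ have the same subset $H_0$ of tuples avoiding $i$. Let $a<K$ and $b=b_a$, so that $r^3b=b_{a+1}\le1/2$. Lemmas 5 and 4 give
$$F_T(H,b)-\tfrac\delta4|H|\le F(H,rb)\le F(H_0,r^2b)\le F(H',r^3b)\le F_T(H',b_{a+1}).$$
Integrating with (5) and (6),
$$\mu_{D,a}(E)\le\mu_{D',a+1}(E)+\delta/4\qquad(a<K). \tag{7}$$
Apply (7) at level $a-1$, with $E=\mathcal Y$ and the datasets exchanged. Taking complements gives
$$\mu_{D,a}(\bot)\le\mu_{D',a-1}(\bot)+\delta/4\qquad(a>-K). \tag{8}$$
Consecutive weights $\pi_a$ differ by a factor of at most $e^\epsilon$, and $\pi_{\pm K}\le e^{-\epsilon K}\le\delta/4$. Averaging (7) and (8) over $a$ therefore yields
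$$\mu_D(E)\le e^\epsilon\mu_{D'}(E)+\delta/2,\qquad\mu_D(\bot)\le e^\epsilon\mu_{D'}(\bot)+\delta/2 .$$
Every event has the form $E$ or $E\cup\{\bot\}$, so $W$ is $(\epsilon,\delta)$-DP.

*(ii) Accuracy.* Apply Lemma 2 to the vector $\mathbf 1$, and use (2) and (1):
$$|H|-F_T(H,b)\le3\sum_H(1-s)\le\frac3b\langle\mathbf 1,L_H\mathbf 1\rangle=\frac3b\sum_\ell\frac{Bd_\ell}{d_\ell+B}\le6e\sum_\ell\min(d_\ell,B).$$
For fixed $y$, the number $d_\ell$ counts the likelihoods on $\ell$ that exceed $h$. Hence
$$\int_0^\infty\min(d_\ell,B)\,dh=\sigma_{B,\ell}(y).$$
By (4), (5) and (6), $\mu_{D,a}(\bot)\le6e\,R_B(M,D)\le17R_B(M,D)$ for every $a$.

*(iii) Cost.* Since $S$ is uniform on $H$ given $(a,y,h)$, Lemma 6 bounds the expected number of walks by $3\sqrt2\,T$. Whatever its start, a walk takes at most $N/b\le2eN$ steps in expectation. The expected total number of steps is therefore at most $6\sqrt2\,eNT\le23.1\,NT$.

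A step on the line $\ell$ makes $(m+B)/(d_\ell+B)$ draws in expectation. Each draw requires an evaluation with probability $m/(m+B)$. By Wald's identity, the step uses $m/(d_\ell+B)\le n/(6K)$ evaluations in expectation.

Line 3 of Algorithm 1 uses one further evaluation, and $T\le14K\ln(24/\delta)$. The expected total is at most
$$1+54\,nN\ln(24/\delta)\le55\,nN\ln(24/\delta).\qquad∎$$

## Appendix C. Proofs omitted from Section VI

### A. Proof of Corollaries 1 and 2

Combine Theorem 1(ii) with Lemma 1, using $m>n-N$. ∎

### B. Proof of Theorem 2

Put $k=C-1$ and $\theta=\min(1,8/N)$. A record is either null or a pair $(i,v)$, where $i\in[k]$ is its *type* and $v$ is a vector of $k$ positive integers.

Each symmetric $k\times k$ matrix $\lambda$ of positive integers defines a distribution on records. With probability $1-\theta$ the record is null. Otherwise $i$ is uniform on $[k]$ and $v$ is row $i$ of $\lambda$. The valid outputs are the entries of $\lambda$.

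*(i)* The mechanism finds the first two non-null records, $(i,v)$ and $(i',v')$. It outputs $v_{i'}$ if $v_{i'}=v'_i$. It outputs 0 if these differ, or if there are fewer than two non-null records.

Fix all records but one. If the fixed records are all null, the output is 0. Otherwise the first non-null fixed record belongs to any pair that is selected. The output is then 0 or one of that record's $k$ entries. So $\mathcal C(M)\le k+1=C$.

The mechanism succeeds whenever at least two records are non-null. This is certain for $N\le8$. For $N>8$, put $x=(N-1)\theta\ge7$. The failure probability is
$$(1-\theta)^{N-1}(1+x)\le e^{-x}(1+x)\le8e^{-7}<0.01 .$$

*(ii)* Let $A$ be $(\epsilon,\delta)$-DP on $n$ records. Draw the entries $\lambda_{ij}$, $i\le j$, independently and uniformly from $[U]$, and draw $D$ from the resulting distribution.

Fix $i\le j$, and condition on which records are null and on the types of the rest. Let $c$ be the number of records of type $i$ or $j$. Replacing $\lambda_{ij}=\lambda_{ji}$ by an independent copy changes at most $c$ records, and gives a dataset independent of $\lambda_{ij}$. Applying Definition 1 $c$ times bounds the conditional probability that $A(D)=\lambda_{ij}$ by
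$$\frac{e^{\epsilon c}}U+\delta\,\frac{e^{\epsilon c}-1}{e^\epsilon-1}\le e^{\epsilon c}\Big(\frac1U+\frac\delta\epsilon\Big).$$
The count $c$ is binomial, with $n$ trials and success probability at most $16/(Nk)$. Since $e^\epsilon-1\le2\epsilon$, we get $\mathbb E\,e^{\epsilon c}\le\exp(32\epsilon n/(Nk))$.

Sum over the pairs $i\le j$ and let $U\to\infty$. If $A$ succeeds with probability at least $1/2$, then
$$\frac12\le\frac{k^2\delta}\epsilon\exp\Big(\frac{32\epsilon n}{Nk}\Big).$$
By assumption $\epsilon/(2k^2)\ge\sqrt\delta$, so $32\epsilon n/(Nk)\ge\frac12\ln(1/\delta)$. The claim follows from $k\ge C/2$. ∎

### C. Proof of Proposition 1

Fix a record $z_0$. On input $x$, draw $y\sim M(x)$ and release it with probability
$$\min\Big\{1,\ \min_j\frac{e^\epsilon p(y\mid x^{j\to z_0})}{p(y\mid x)}\Big\}.$$
The probability of withholding is at most
$$\sum_j\int\big(p(y\mid x)-e^\epsilon p(y\mid x^{j\to z_0})\big)_+\,d\nu\le N\delta .$$
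As the $j$-th record varies, $x^{j\to z_0}$ stays fixed. All the resulting densities on $\mathcal Y$ are therefore bounded by the single function $e^\epsilon p(\cdot\mid x^{j\to z_0})$. So $\mathcal Y$ contributes at most $e^\epsilon$ to the capacity, and $\bot$ contributes at most $N\delta$. ∎

### D. Proof of Proposition 2

Take $\mathcal Z=[U^3]$ and $\mathcal Y=\{0\}\cup[U^3]$, and suppose such an algorithm exists for arbitrarily large $U$. Below, $o(1)$ refers to $U\to\infty$.

Let $D=(z_1,\dots,z_n)$ consist of distinct uniformly random records. Independently draw lists $A_0,\dots,A_n$, each of $U$ independent uniform elements of $[U^3]$. Define two mechanisms, both of which output 0 on records outside $D$. On $z_i$, the mechanism $M_0$ outputs the entry at a uniform position of $A_0$, while $M_1$ does the same with $A_i$. Then $\mathcal C(M_0)\le2$.

By (ii), with probability $1-o(1)$ the algorithm makes at most $U^{1/4}$ queries and no list position is drawn twice. Until a position repeats, both mechanisms answer queries in $D$ with independent uniform values. The joint distributions of queries, answers and output under $M_0$ and $M_1$ are therefore within $o(1)$ in total variation.

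Under $M_0$, property (iii) puts the output in $A_0$ with probability at least $1/2$. It equals the entry at an unseen position with probability at most $U^{-2}$. So it equals a non-zero answer received with probability at least $1/2-o(1)$, and the same holds under $M_1$. Hence for some fixed $i\in[n]$, the output under $M_1$ lies in $A_i$ with probability at least $1/(2n)-o(1)$.

Now keep $M_1$, but replace $z_i$ in the algorithm's input by the record 1. The algorithm then queries $z_i$ with probability $o(1)$, so its output lies in $A_i$ with probability $o(1)$. Averaging the DP inequality over the random construction gives $\delta\ge1/(2n)-o(1)$. This is a contradiction for large $U$. ∎
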